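# THE MEMORY NEEDED FOR EXPONENTIALLY CONSISTENT CLUSTERING UNDER THE KOLMOGOROV-SMIRNOV DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the memory needed to cluster a fixed number of independent data sequences with exponentially small error probability. Each sequence has $n$ i.i.d. samples from an *unknown* continuous distribution, and distinct distributions are separated in Kolmogorov-Smirnov distance. Each sequence is read once by its own sensor, which has $s$ real registers and any finite number of discrete states. The sensors and the fusion center use deterministic arithmetic (semialgebraic) operations. The worst-case error exponent is shown to be zero if $s=o(\log n/\log\log n)$, and positive if $s$ is a large enough multiple of $\log n/\log\log n$. If $s$ grows faster, the exponent equals the optimal one without a memory limit. With a large enough constant $s$, the optimal error probability is $\exp(-\Theta(n/\log^2 n))$. The results cover both a known and an unknown number of clusters.

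***Index Terms***— Kolmogorov-Smirnov distance, clustering, exponential consistency, limited memory, quantile summaries.

## 1. INTRODUCTION

Wang, Bucci, Liang, Chen and Varshney [1] showed that data sequences can be grouped by their unknown continuous distributions with error probability $e^{-cn}$. Here $n$ is the sample size, and $c$ depends only on a lower bound $D$ on the Kolmogorov-Smirnov (KS) distances between the distributions. Their algorithms keep every sample. This paper asks how much of a sequence must be remembered to obtain such a guarantee.

Later work has treated composite clusters and other distances [2], linkage rules and sequential sampling [3], and reduced running time [4]. Testing with limited memory goes back to [5, 6]. On a finite alphabet, a histogram summarizes a sequence without loss. For an unknown continuous distribution, the bins must themselves be learned from the data, and they must be reliable with probability $1-e^{-cn}$.

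The closest results concern one-pass selection and quantile summaries [7–11]. At fixed accuracy, Greenwald and Khanna [8] approximate an empirical distribution by storing $O(\log n)$ samples. Cormode and Veselý [9] proved this optimal for deterministic comparison algorithms that must succeed on *every* input order. The randomized lower bound of [10] reduces to that case by taking the failure probability below $1/n!$. Neither bound applies to i.i.d. data, where an algorithm may fail on an $e^{-cn}$ fraction of all orders. In a different model, Grossman and Moshkovitz [12] and Gong and Sellke [13] showed that the best failure probability for finding a good arm of an infinite-armed bandit is $\exp(-\Theta(n/\log^2 n))$. There each observation concerns one arm, whereas a sensor can compare each sample with all its stored samples and exploit their order.

This paper shows that the memory needed for exponential consistency has order exactly $\log n/\log\log n$. Table 1 lists the results. They hold for a fixed number of sequences, each read once by a separate arithmetic sensor as defined in Section 2.

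**Table 1:** Smallest worst-case error probability

| Real registers per sensor | Error probability | Theorems |
|---|---|---|
| fixed $s\ge\lceil 20/D\rceil$ | $\exp(-\Theta(n/\log^2 n))$ | 3.1, 5.1 |
| $s=o(\log n/\log\log n)$ | at least $e^{-o(n)}$ | 5.1 |
| $s=C\log n/\log\log n$, $C$ large | $e^{-\Theta(n)}$ | 4.3 |
| $s=\omega(\log n/\log\log n)$ | same exponent as with unlimited memory | 4.3 |

The converse rests on a counting result. A comparison algorithm that stores $o(\log n/\log\log n)$ samples ends up holding only samples of extreme rank on an $e^{-o(n)}$ fraction of all input orders. The matching algorithm uses less memory than the worst-case bound of [9] allows, and it fails on only an $e^{-\omega(n)}$ fraction of orders.

## 2. SYSTEM MODEL

### 2.1. Clustering Problem

Fix $M\ge3$ and $D\in(0,1)$. The sequences $\mathbf x_1,\dots,\mathbf x_M$ are independent, and $\mathbf x_i$ has $n$ i.i.d. samples from a continuous distribution $p_i$ on $\mathbb R$. Write $F_p$ for the c.d.f. of $p$, $F_{\mathbf x}$ for an empirical c.d.f., and $\|\cdot\|$ for the supremum norm. Let $d_{KS}(p,p')=\|F_p-F_{p'}\|$. We assume that

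$$p_i=p_j\quad\text{or}\quad d_{KS}(p_i,p_j)\ge D\qquad\text{for all } i,j. \tag{1}$$

Let $\mathcal P$ be the set of instances $P=(p_1,\dots,p_M)$ satisfying (1). If the number $K$ of clusters is known, we assume $2\le K\le M-1$, and $\mathcal P$ contains only the instances with exactly $K$ distinct distributions. All results hold for both choices of $\mathcal P$.

The task is to partition the sequences by distribution. Let $P_e$ be the supremum over $\mathcal P$ of the error probability. Exponential consistency means $\liminf_n-\frac1n\log P_e>0$. The bounds in [1] are of this worst-case type.

In a *scheme with memory* $s$, sensor $i$ reads $\mathbf x_i$ once, in order. Its state lies in $\mathcal A\times\mathbb R^s$, where $\mathcal A$ is a finite set of any size. Each new state is a function of the old state and the new sample. A fusion center maps the $M$ final states to a partition.

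All these functions are semialgebraic. This allows any bounded number of arithmetic operations, roots and comparisons. The functions and $\mathcal A$ may depend on $n$. Some regularity is necessary, since otherwise one real number could encode a whole sequence. Let $P_e^*(n,s)$ be the infimum of $P_e$ over these schemes.

A *comparison sensor with memory* $s$ is a special case. It holds at most $s$ samples between steps. It learns only how each new sample compares with the held ones, and it chooses what to keep from the outcomes seen so far. Its final message consists of all these outcomes and the held values. Its choices depend only on the *pattern* of the input, that is, the relative order of the samples.

### 2.2. Preliminaries

**Lemma 2.1** [14]. *If $\mathbf x$ has $n$ i.i.d. samples from $p$, then $\Pr(\|F_{\mathbf x}-F_p\|>\epsilon)\le2e^{-2n\epsilon^2}$.*

**Lemma 2.2** [8]. *For $\delta\in(0,1)$ and $N\ge1$, there is a comparison sensor with memory $O(\delta^{-1}\log 2N)$ with the following property. On every input of at most $N$ numbers, it gives a step c.d.f. that jumps only at held samples and is within $\delta$ of the empirical c.d.f.*

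We call this a GK summary with accuracy $\delta$. Repeated inputs are ordered by arrival time.

**Lemma 2.3** [15]. *For fixed $s$ and $d$, any $N$ real polynomials of degree at most $d$ in $s$ variables realize $O(N^s)$ sign vectors in $\{-,0,+\}^N$.*

We also use standard facts about relative entropy and types [16]. Logarithms are natural unless a base is shown.

Suppose that each sensor reports a c.d.f. $\tilde F_i$ with

$$\|\tilde F_i-F_{p_i}\|<D/4. \tag{2}$$

Then the distances $\|\tilde F_i-\tilde F_j\|$ are below $D/2$ within clusters and above $D/2$ between clusters. Thresholding at $D/2$ recovers the partition, and so do the K-means algorithms of [1].

## 3. BOUNDED MEMORY

With bounded memory we use the moving-threshold method of [12, 13]. Let $J=\lceil20/D\rceil$ and $\epsilon=1/J$. One register is assigned to each target $q\in\{(j-\frac12)\epsilon:1\le j\le J\}$. Put $h=\lceil\log_2n\rceil$, $\Delta=\epsilon/h$ and $b=\lceil A/\Delta^2\rceil$, where $A$ is a large constant depending on $\epsilon$.

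Each register runs a series of trials. A trial stores the next sample $z$ and then performs tests $i=0,1,\dots$. Test $i$ is passed if the fraction of the next $2^ib$ samples below $z$ is within $\epsilon+i\Delta$ of $q$. The first failed test ends the trial. At time $n$ the sensor reports the empirical c.d.f. of its $J$ stored samples.

**Theorem 3.1.** *There is $c=c(D)>0$ such that $P_e^*(n,\lceil20/D\rceil)\le\exp(-cn/\log^2n)$ for all large $n$.*

*Proof.* Run one register on an infinite sequence. Let $\tau\le\infty$ be the length of a trial, and put $\theta=\epsilon/(8b)$. A trial that ends at test $i$ has $\tau\le2^{i+1}b$.

With probability $\epsilon$, $F_p(z)$ is within $\epsilon/2$ of $q$. For large $A$, test $0$ is therefore passed with probability at least $\epsilon/2$. If the trial ends at test $i\ge1$, two consecutive fractions differ by more than $\Delta$. By Lemma 2.1 this has probability at most $4\exp(-2^{i-2}A)$. Hence, for large $A$,

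$$\mathbb E[e^{\theta\tau};\tau<\infty]\le(1-\tfrac\epsilon2)e^{\epsilon/4}+4\sum_{i\ge1}e^{-2^{i-2}(A-\epsilon)}\le1-\tfrac\epsilon{10}.$$

The trials are i.i.d., so some trial never ends. The total length $W$ of the earlier trials satisfies $\mathbb Ee^{\theta W}\le10/\epsilon$.

If $W<n$, the sample $z$ held at time $n$ belongs to the trial that never ends, which is one of the first $n$ trials. It passes test $h$, which has tolerance $2\epsilon$ and uses at least $n$ samples. Thus

$$\Pr(|F_p(z)-q|>3\epsilon)\le(10/\epsilon)e^{-\theta n}+2ne^{-2n\epsilon^2}.$$

If this event occurs for no target, the reported c.d.f. is within $4\epsilon<D/4$ of $F_p$. The claim follows from (2) and $\theta=\Theta(1/\log^2n)$. ∎

## 4. GROWING MEMORY

The sensor in this section divides its sequence into blocks and builds a histogram of each block. When a bin is too full, it finds a sample that splits the bin. The split may be very uneven, and allowing this is what saves memory.

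### 4.1. Splitting a Bin

Algorithm 1 attaches two counters $\alpha(x)$ and $\beta(x)$ to each held sample $x$. Like the rank bounds of [8], they are lower bounds on the numbers of inputs that are at most $x$ and at least $x$. The sentinels $\pm\infty$ are always held, with counters starting at zero. After $t$ inputs, the *deficit* of an interval $J=(a,b)$ with held endpoints is

$$\delta(J)=ut-\alpha(a)-\beta(b).$$

The algorithm maintains a tree of such intervals with root $(-\infty,\infty)$. Each internal node is cut into two or three children, and the leaves are the gaps between held samples. A counter $w(J)$ records the number of inputs that have fallen in $J$ since the node was created.

**Algorithm 1** Splitter with parameter $u\in(0,1/4]$

For each input $y$:

1. Add 1 to $\alpha(x)$ for held $x>y$, to $\beta(x)$ for held $x<y$, and to $w(J)$ for nodes $J\ni y$.
2. If the leaf $(a,b)\ni y$ has positive deficit, hold $y$ with $\alpha(y)=\alpha(a)+1$ and $\beta(y)=\beta(b)+1$. Give the leaf the children $(a,y)$ and $(y,b)$.
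3. Turn every internal node with deficit at most $0$ into a leaf.
4. While an internal node $J=(a,b)$ has an internal grandchild $J'=(a',b')$ with $uw(J)\le(1-u)w(J')$, replace the children of $J$. The new children are $J'$, with its subtree, and the leaves $(a,a')$ and $(b',b)$, omitting an empty one.
5. Discard the samples that are no longer endpoints of nodes.

**Lemma 4.1.** *On any $t$ distinct inputs, $1\le t\le N$, Algorithm 1 has memory $O(1+\log N/\log(1/u))$. It identifies a held sample $z$ such that at least $ut/2$ inputs are at most $z$ and at least $ut/2$ are at least $z$.*

*Proof.* Steps 1 and 2 keep the counters valid as lower bounds. They also keep $\alpha$ nondecreasing and $\beta$ nonincreasing along the held points. An input changes $\delta(J)$ by $u$ if it falls in $J$, and by $u-1$ otherwise. So every node $J=(a,b)$ created with $\delta(J)\le0$ satisfies from then on

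$$\delta(J)\le uw(J),\qquad\alpha(b)-\alpha(a)\ge w(J),\qquad\beta(a)-\beta(b)\ge w(J). \tag{3}$$

We show by induction that nodes are created with deficit at most $0$, and that the following hold after each input:

- (a) Leaves have deficit at most $0$, and internal nodes have positive deficit.
- (b) The deficits of any two siblings have sum at most $0$.

An input lies in at most one of two siblings, so it changes their sum by at most $2u-1<0$. Only the leaf containing $y$ can become positive, and its deficit is then at most $u$. Step 2 gives it children with deficit at most $u-1$. After step 3, both (a) and (b) hold.

In step 4, monotonicity and (3) give

$$\delta((a,a'))=\delta(J)-\big(\beta(a')-\beta(b)\big)\le uw(J)-w(J')\le-uw(J')\le-\delta(J')<0.$$

The same bound holds for $(b',b)$. Thus step 4 preserves (a) and (b). It terminates because each repetition removes an internal node.

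By (a) and (b), the internal nodes form a path $J_0\supset J_1\supset\cdots$. By (3), they have $1\le w(J_i)\le N$. After step 4, $w(J_i)>\frac{1-u}uw(J_{i+2})$. Each internal node contributes at most two held samples, which gives the memory bound.

Finally, (a) applied to the last leaf shows that some held sample has $\alpha\ge ut$. Let $z$ be the smallest held sample with $\alpha(z)\ge ut/2$. Then (a), applied to the leaf just below $z$, gives $\beta(z)>ut/2$. ∎

### 4.2. Summarizing a Sequence

Fix $\epsilon\in(0,1/10)$ and set

$$k=\lceil(\log n)^{1/10}\rceil,\qquad m=2^{2k^2},\qquad T=\lfloor n/m\rfloor.$$

The sequence is divided into blocks $0,\dots,m-1$ of length $T$, and the remainder is ignored. Each block $b$ produces one sample $z_b$.

A dyadic interval $I$ of block indices is called *left* if it is the left half of its parent. Let $I^+$ be the corresponding right half. For every left $I$, the sensor builds a GK summary of $(z_b)_{b\in I}$ with accuracy $1/(2k^4)$, and keeps it until $I^+$ ends. It also runs an *output summary*, which is a GK summary with accuracy $\epsilon$.

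**Algorithm 2** Processing block $b$

1. Collect the samples held by the summaries of all left $I$ with $b\in I^+$. They cut the line into open *cells*.
2. Count the samples of the block in each cell. Once a count reaches $\epsilon T/2$, feed the later samples in that cell to a new splitter with $u=1/k$.
3. If some cell receives more than $\epsilon T$ samples, call the block *bad*. Choose such a cell $C_b$, and let $z_b$ be the output of its splitter.
4. Otherwise call the block *good*, and let $z_b$ be its first sample. Round each sample to the right endpoint of its cell, or to the left endpoint for the last cell. Feed the rounded values of ranks $\lceil iT/q\rceil$, $1\le i\le q=\lceil1/\epsilon\rceil$, to the output summary.
5. Discard the splitters and the counts.

The rounded values in step 4 can be read from the counts. At the end, the sensor reports the c.d.f. $\tilde F$ of the output summary, or any fixed c.d.f. if no block was good.

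**Theorem 4.2.** *For $n\ge n_0(\epsilon)$, Algorithm 2 is a comparison sensor with memory $O(\epsilon^{-1}\log n/\log\log n)$. For i.i.d. samples from any continuous distribution,*

$$\Pr(\|\tilde F-F_{\mathbf x}\|>5\epsilon)\le\exp(-\epsilon^2n\log\log n/30).$$

*Proof.* At most $2/\epsilon$ splitters run in a block, each with memory $O(\log n/\log\log n)$. There are $2k^2$ dyadic levels, each with at most one summary in use. These summaries hold $O(k^8)$ samples in total, and the output summary holds $O(\epsilon^{-1}\log(m/\epsilon))$. Both quantities are $o(\log n/\log\log n)$.

The error depends only on the pattern, so assume that the samples are uniform on $(0,1)$, and intersect all cells with $(0,1)$. Put $\lambda=2^{-k^2}$. Call a block *atypical* if either of the following holds:

- An interval of length at most $1/k$ contains at least $\epsilon T$ of its samples.
- An interval of length at most $\lambda$ contains at least $\epsilon T/(6k)$ of its samples.

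Covering by intervals of twice these lengths bounds the probability of an atypical block by

$$k\,2^T(2/k)^{\epsilon T}+\lambda^{-1}2^T(2\lambda)^{\epsilon T/(6k)}\le k^{-\epsilon T/2}.$$

Blocks are independent. Hence the probability that at least $\epsilon m$ of them are atypical is at most $2^mk^{-\epsilon^2mT/2}\le\exp(-\epsilon^2n\log\log n/30)$.

We next show that only $o(m)$ blocks can be both typical and bad. The dyadic argument resembles those used in monotonicity testing [17].

In a bad block, the splitter of $C_b$ receives at least $\epsilon T/3$ samples. By Lemma 4.1, $C_b$ has at least $\epsilon T/(6k)$ samples on each side of $z_b$, counting $z_b$. If the block is typical, it follows that

$$[z_b-\lambda,z_b+\lambda]\subset C_b$$

and that $C_b$ contains a multiple $g$ of $1/k$. Classify these blocks by a choice of $g$ and by whether $z_b\ge g$. There are fewer than $2k$ classes.

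Consider a class with $z_b\ge g$; the other case is symmetric. For each left $I$, mark the $\lfloor|I|/k^4\rfloor$ members of the class in $I$ with the smallest values $z_b$, or all members in $I$ if there are fewer. At most $2m/k^2$ members are marked in total.

Let $a<b$ be unmarked members, and choose the left $I$ with $a\in I$ and $b\in I^+$. Suppose that $z_a\le z_b+\lambda$. Then $[g,z_a]\subset C_b$, and this interval contains more than $|I|/k^4$ of the inputs to the summary of $I$. But $C_b$ contains no sample held by that summary, so by Lemma 2.2 it contains at most $|I|/k^4$ of those inputs. This contradiction shows that $z_a>z_b+\lambda$.

A class therefore has at most $1/\lambda+1$ unmarked members. The number of typical bad blocks is at most

$$2k\big(2m/k^2+2^{k^2}+1\big)=o(m).$$

Thus, outside the exceptional event, the good blocks contain a fraction at least $1-\epsilon-o(1)$ of all samples. In a good block, rounding changes the empirical c.d.f. by at most $\epsilon$. Passing to $q$ order statistics changes it by at most another $\epsilon$, and the output summary adds at most $\epsilon$. The total error is at most $4\epsilon+o(1)$. ∎

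By Lemma 2.1 and (2), the K-means algorithms of [1] applied to these summaries attain any exponent below their original $D^2/8$, if $\epsilon$ is small enough. A stronger fusion rule, in the spirit of [18, 19], approaches the best possible exponent.

For tuples of distributions, write $I(R\|P)=\sum_i\mathrm{KL}(r_i\|p_i)$, and define

$$E^*=\inf\max\{I(R\|P),I(R\|P')\}.$$

The infimum is over all tuples $R$ and all $P,P'\in\mathcal P$ with different partitions.

**Theorem 4.3.** *We have $E^*\ge D^2/8$, and no clustering rule has a worst-case exponent above $E^*$, even with all samples available. For every $0<E<E^*$ there is $C$ such that*

$$P_e^*\big(n,\lceil C\log n/\log\log n\rceil\big)\le e^{-nE+o(n)}.$$

*In particular, $-\frac1n\log P_e^*(n,s)\to E^*$ whenever $s=\omega(\log n/\log\log n)$.*

*Proof.* If $P$ and $P'$ have different partitions, some pair of distributions is equal in one and $D$-separated in the other. So some $r_i$ is at KS distance at least $D/4$ from $p_i$ or $p_i'$. Pinsker's inequality gives $E^*\ge D^2/8$.

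Now fix $R,P,P'$ with both divergences finite. Under $R$, any rule outputs one of the two partitions with probability at most $1/2$, say that of $P$. By the law of large numbers, the log-likelihood ratio of $R$ to $P$ is $nI(R\|P)+o(n)$ with $R$-probability tending to one. Changing measure shows that the error under $P$ is at least $e^{-nI(R\|P)-o(n)}$. This proves the upper bound on the exponent.

Fix $E<E^*$. We claim that, for small enough $\epsilon$, there are no $P,P'\in\mathcal P$ with different partitions and tuples $R,R'$ such that

$$I(R\|P)\le E,\qquad I(R'\|P')\le E,\qquad\max_id_{KS}(r_i,r_i')\le12\epsilon. \tag{4}$$

Otherwise take such tuples with $\epsilon\to0$. In each case, all $4M$ distributions are continuous. Push them forward under the average of their c.d.f.s. This preserves KS distances, does not increase relative entropies, and makes all the c.d.f.s $4M$-Lipschitz on $[0,1]$.

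Along a subsequence, the two partitions are fixed and all c.d.f.s converge uniformly. The limits of $P$ and $P'$ lie in $\mathcal P$ and have these partitions, while $R$ and $R'$ have a common limit. Lower semicontinuity of relative entropy gives $E^*\le E$, a contradiction.

Run Algorithm 2 with this $\epsilon$. Call $P\in\mathcal P$ *plausible* if some $R$ satisfies $I(R\|P)\le E$ and $\|F_{r_i}-\tilde F_i\|\le6\epsilon$ for all $i$. Since (4) is impossible, all plausible instances have the same partition. The fusion center outputs it, or a fixed partition if no instance is plausible. This rule is invariant under increasing homeomorphisms of $\mathbb R$. It thus depends only on the discrete states and the order of the held samples, so it is semialgebraic.

It remains to show that the true $P$ is plausible. Choose an integer $J$ with $\epsilon\log J>E+\log2$, and cut the line into $J$ intervals of equal $p_i$-mass. Let $r_i$ be $p_i$ reweighted so that each interval has its empirical mass. The method of types gives

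$$\Pr(I(R\|P)>E)\le(n+1)^{MJ}e^{-nE}.$$

If $I(R\|P)\le E$, each empirical mass $a$ satisfies $a\log J-\log2\le E$, and so $a\le\epsilon$. Then $\|F_{r_i}-F_{\mathbf x_i}\|\le\epsilon$ for all $i$. Theorem 4.2 completes the proof. ∎

## 5. CONVERSE

Throughout this section,

$$1\le s\le\frac{\log n}{100\log\log n},\qquad\eta=\frac{32s\log2s}{\log n},\qquad L=\lceil\log n\rceil^5.$$

For large $n$ we have $\eta\le1/2$ and $\eta^2/s\ge400/\log^2n$. The constants in $O(\cdot)$ do not depend on $s$, except in Section 5.3.

**Theorem 5.1.** *For $n\ge n_0(D)$ and $s$ in the range above,*

$$P_e^*(n,s)\ge\exp(-7\eta^2n).$$

*If $\mathbf x_1$ is read by a comparison sensor with memory $s$, this bound holds at one of two fixed instances. In that case the fusion center may see all the other sequences and use any measurable rule.*

In particular, exponential consistency requires $s=\Omega(\log n/\log\log n)$.

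The proof constructs many patterns on which the sensor loses the middle of its sequence. It begins with large "background" samples, and gradually mixes in blocks of smaller samples. As long as the sensor holds a sample from outside the current block, it has one register fewer for that block, and induction applies. If it ever holds none, all its samples belong to one short block, which can be placed near the bottom of the order.

Nesting new samples inside a gap follows [9]. The use of a drift that is slow in logarithmic time is inspired by [13].

### 5.1. Counting Patterns

The first lemma specifies the positions of the background samples, marked by ones. The fraction of ones falls from $1$ to $1/L$. Yet no prefix is much more likely than a uniform string with the same number of ones.

**Lemma 5.2.** *Let $T$ be a multiple of $L$ with $L^2\le T\le\sqrt n$. There is a random binary string $\xi$ of fixed length $T'\in[T,2TLn^{1/(4s)}]$ that starts with $T$ ones and has at most $T'/L$ ones. Every word $w$ of length $t\in[T,T']$ with $r$ ones satisfies*

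$$\Pr(\xi\text{ starts with }w)\binom tr\le\exp\Big(2\eta^2r+\frac{2\eta^2t}s+O\Big(\frac t{\log^4n}\Big)\Big). \tag{5}$$

*Proof.* Let

$$d(x)=\min\Big\{x,\ \eta\sqrt{x(1-x)(x+1/s)}\Big\}.$$

Set $\rho(t)=1$ for $t\le T$. For $t>T$, define $\rho(t)$ by $\int_{\rho(t)}^1dx/d(x)=\log(t/T)$. Splitting the next integral at $1/2$ gives

$$\int_0^1\frac{dx}{\sqrt{x(1-x)(x+1/s)}}\le2\sqrt2\big(1+\log(1+\sqrt{2s})\big)\le8\log2s.$$

Hence $\rho(t)\le1/L$ once $\log(t/T)\ge\log L+8\eta^{-1}\log2s$, that is, once $t\ge TLn^{1/(4s)}$. Let $T'$ be the first multiple of $L$ in this range.

Put $\omega=(t\rho)'=\rho-d(\rho)\in[0,1]$. Since $d(\rho)\le\frac12(\rho+1/s)$, we have $\rho+1/s\le2(\omega+1/s)$. Let $H$ be the binary entropy and $\mathrm{kl}$ the binary relative entropy. For $t>T$,

$$\big(tH(\rho)\big)'-H(\omega)=\mathrm{kl}(\omega\|\rho)\le\frac{d(\rho)^2}{\rho(1-\rho)}\le2\eta^2(\omega+1/s).$$

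Integrating gives

$$tH(\rho(t))-\int_0^tH(\omega)\le2\eta^2\big(t\rho(t)+t/s\big). \tag{6}$$

Divide $\xi$ into chunks of length $L$. Prescribe $\lfloor t\rho(t)\rfloor$ ones among the first $t$ letters whenever $L$ divides $t$. Arrange the ones uniformly in each chunk, independently across chunks.

The number $c$ of ones in a chunk is within $1$ of the integral of $\omega$ over the chunk. We use $\binom Lc\ge e^{LH(c/L)}/(L+1)$, the concavity of $H$, and $|H(x)-H(y)|\le H(|x-y|)$. They give

$$\log\binom Lc\ge\int_{\text{chunk}}H(\omega)-O(\log L).$$

If $L$ divides $t$ and $w$ has positive probability, then also $\log\binom tr\le tH(\rho(t))+O(\log t)$. Now (6) implies (5).

For other $t$, pass to the last complete chunk. The remaining letters increase the left side of (5) by a factor of at most $n^L$. This is absorbed in the error term because $t\ge L^2$. ∎

Call a pattern of length $t$ *$j$-blind* for a sensor if every sample held at time $t$ is among the $\lfloor jt/L\rfloor$ lowest or the $\lfloor jt/L\rfloor$ highest. We call these two sets the *low part* and the *high part*. The remaining samples form the *inner part*.

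**Lemma 5.3.** *For large $n$ and every comparison sensor with memory $s$, at least $n!\,e^{-6\eta^2n}$ patterns of length $n$ are $(s+1)$-blind.*

*Proof.* Set $N_0=L$, and let $N_j$ be the length $T'$ given by Lemma 5.2 with $T=LN_{j-1}$. For $j\le s$,

$$N_j\le L(2L^2)^sn^{1/4}\le n^{2/5},$$

so the lemma applies at every level. Put $\kappa_j=2\eta^2+3\eta^2j/s$. We prove the following statement by induction on $j\le s$.

*Claim.* For every comparison sensor with memory $j$, there is a random pattern, of random length in $[L,N_j]$, that is always $j$-blind. It takes each value $\sigma$ of length $t$ with probability at most $e^{\kappa_jt}/t!$.

For $j=0$, use a uniform pattern of length $L$. Now let $j\ge1$.

*Construction.* Draw $\xi$ from Lemma 5.2 with $T=LN_{j-1}$. The positions with $\xi_t=1$ carry background samples. Give these an independent uniform order, and place them above all other samples.

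Fill the remaining positions with consecutive blocks $B_1,B_2,\dots$. Place each new block above the low parts of all earlier blocks and below their other samples. Low, inner and high parts of blocks refer to $(j-1)$-blindness. Say that an *overflow* occurs when the sensor holds $j$ samples from the current block.

Condition on $\xi$, the background order and the earlier blocks. The only comparisons not yet determined during the current block are those between its own samples. We can therefore define an auxiliary comparison sensor on this block. It simulates the given sensor and holds the same samples of the block. At an overflow or at the end of $\xi$, it discards everything permanently. Its memory is $j-1$, so we may draw the length and pattern of the block from the induction hypothesis for it.

Stop at the first overflow, or at time $N_j$ if there is none. Let $t\ge T$ be the stopping time, and let $B_1,\dots,B_l$ be the blocks completed without overflow. The other non-background samples that have arrived form an unfinished block $B$, with $|B|\le N_{j-1}\le t/L$.

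The final order, from bottom to top, is:

1. The low parts of $B_1,\dots,B_l$.
2. The unfinished block $B$.
3. A uniformly random interleaving of the inner parts of $B_1,\dots,B_l$, each keeping its own order.
4. The high parts of $B_l,\dots,B_1$.
5. The background samples.

No inner sample of a completed block is held after that block ends. Hence the interleaving changes no comparison made by the sensor.

*Blindness.* The low parts and $B$ together have at most $jt/L$ samples. After an overflow, all held samples belong to $B$, so the pattern is $j$-blind. Otherwise $t=N_j$, and there are at most $t/L$ background samples. The high parts and the background then have at most $jt/L$ samples, and the pattern is again $j$-blind.

*Probability.* Fix a pattern $\sigma$ of length $t$. Specify also the number $r$ of background samples and the lengths $t_1,\dots,t_l$ of the completed blocks. Since each $t_i\ge L$, there are at most $(n+1)^{2t/L}$ such specifications.

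Together with $\sigma$, a specification determines the prefix $w$ of $\xi$, the order of the first $r$ background samples, the pattern of each completed block, and the interleaving. Let $m_i$ be the size of the inner part of $B_i$, and put $m=\sum_im_i$. Successive conditioning bounds the probability of this outcome by

$$\Pr(\xi\text{ starts with }w)\cdot\frac1{r!}\cdot\prod_i\frac{e^{\kappa_{j-1}t_i}}{t_i!}\cdot\frac{\prod_im_i!}{m!}.$$

We have $m_i\le t_i$, $\sum_it_i\le t-r$, and $m\ge t-r-2jt/L$. The expression is therefore at most

$$\frac1{t!}\,\Pr(\xi\text{ starts with }w)\binom tr\,e^{\kappa_{j-1}(t-r)}\,n^{2jt/L}.$$

Apply (5) and sum over the specifications to obtain

$$\log\big(t!\Pr(\sigma)\big)\le2\eta^2r+\kappa_{j-1}(t-r)+\frac{2\eta^2t}s+O\Big(\frac t{\log^3n}\Big)\le\kappa_jt.$$

The last step uses $\kappa_{j-1}\ge2\eta^2$ and $\eta^2/s\ge400/\log^2n$. This proves the claim.

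Finally, apply the same construction to the sensor with memory $s$, with no background and no overflow rule. Draw the blocks from the claim for $j=s$, and stop at time $n$. The unfinished block has at most $N_s\le n/L$ samples, so the result is $(s+1)$-blind. The same calculation bounds the probability of each pattern by

$$\exp\big(\kappa_sn+O(n/\log^3n)\big)/n!\le e^{6\eta^2n}/n!.$$

These probabilities sum to one, which proves the lemma. ∎

### 5.2. Proof of Theorem 5.1 for Comparison Sensors

Choose densities $f_1,f_2$ on $(0,1)$ with values in $[c,1/c]$, where $c=c(D)>0$, whose KS distance exceeds $D$. If $K$ is unknown, take $K=2$.

Assign fixed distributions to $\mathbf x_2,\dots,\mathbf x_M$ so that exactly $K$ distributions occur. Two of them are $f_1$ and $f_2$. The others are uniform on disjoint intervals outside $(0,1)$. Give $\mathbf x_1$ the density $f_1$ in one instance and $f_2$ in the other. The two instances have different partitions, and the other sequences have the same law in both.

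Put $v=\lfloor(s+1)n/L\rfloor$ and $\gamma=1/\log^4n$. For an $(s+1)$-blind pattern $\sigma$, consider the event that:

- the sequence $\mathbf x_1$ has pattern $\sigma$;
- its $v$ lowest samples lie in $(0,\gamma)$ and its $v$ highest lie in $(1-\gamma,1)$;
- all its other samples lie in $[\gamma,1-\gamma]$.

On this event, the message is a function of $\sigma$ and the $2v$ extreme values. Under either instance, the joint density of these ordered values on the event is at least $c^{2v}(1-2\gamma/c)^n/(n-2v)!$.

Integrate over the extreme values and sum over $\sigma$. By Lemma 5.3, the two laws of the message dominate a common measure of mass at least

$$e^{-6\eta^2n}\frac{n!}{v!\,v!\,(n-2v)!}(c\gamma)^{2v}(1-2\gamma/c)^n\ge\exp\big(-6\eta^2n-o(n/\log^2n)\big).$$

The sum of the two error probabilities is at least this mass. So one of them is at least $e^{-7\eta^2n}$ for large $n$. ∎

### 5.3. Proof of Theorem 5.1 for Arithmetic Sensors

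Fix $n$ and a scheme with memory $s$. Its output is a semialgebraic function $\Phi$ of the $Mn$ samples, listed with $\mathbf x_1$ first. We reduce to Section 5.2 in three steps. The first uses Ramsey's theorem in the manner of [20].

*Step 1: reduction to a function of the pattern.* The function $\Phi$ is locally constant outside the zero set of a nonzero polynomial. Choose an infinite set $X\subset\mathbb R$ such that this polynomial vanishes at no tuple of distinct points of $X$. An i.i.d. Gaussian sequence has this property almost surely.

By Ramsey's theorem, we may pass to an infinite subset on which $\Phi$, at tuples of distinct points, is a function $\phi$ of their pattern.

Take either instance from Section 5.2. Cut the line into $Q$ consecutive intervals, each of mass at most $K/Q$ under every distribution in the instance. Choose $Q$ points of $X$. Move the mass of the $i$-th interval uniformly onto a small neighborhood of the $i$-th smallest point. Choose the neighborhoods disjoint, and so small that $\Phi=\phi$ whenever all samples lie in different ones.

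The original separation was strict, so the new instance lies in $\mathcal P$ for large $Q$. With probability at least $1-(Mn)^2K/Q$, the samples lie in different intervals and their pattern is unchanged. Letting $Q\to\infty$ shows that $P_e$ is at least the error probability of $\phi$ at the original instance.

*Step 2: the samples that must be held.* Fix the pattern $\sigma$ of the first $t\le n$ samples. A *completion* is a pattern of all $Mn$ samples that extends $\sigma$. Call sample $i\le t$ *live* if, in some completion, it is adjacent to a sample of index greater than $t$ and exchanging the two changes $\phi$.

Consider two completions that give the same order to the live and later samples. They are connected by adjacent exchanges of later samples with samples that are not live. So, on completions of $\sigma$, $\phi$ is a function $\psi$ of the order of the live and later samples alone.

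When sample $t+1$ arrives, its position among the live samples determines a restriction of $\psi$. This restriction determines the new function and the new live set. Indeed, any adjacency with a later sample in the reduced order can be realized in a completion. The new live set is contained in the old one together with sample $t+1$.

A comparison sensor can therefore hold exactly the live samples. A fusion center that sees its message and the other sequences can then evaluate $\phi$.

*Step 3: at most $s$ samples are live.* Suppose that $l$ samples are live for $\sigma$. Choose $t$ windows of $2Q+1$ points of $X$, arranged in the order $\sigma$. Leave $Mn$ spare points of $X$ before, between and after the windows. Let each live sample range over the $Q$ even-numbered points of its window, and fix each other sample in its window. This gives $Q^l$ input prefixes with pattern $\sigma$.

For each live sample $i$, take a completion witnessing that it is live. Put the adjacent later sample at one of the $Q+1$ odd-numbered points of window $i$. Put the other later samples on spare points, in the order of the completion. The value of $\Phi$ then tells on which side of that odd-numbered point sample $i$ lies. Hence $l(Q+1)$ fixed continuations distinguish all $Q^l$ prefixes.

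The outputs on these continuations depend on the prefix only through the sensor's state at time $t$. For each discrete state, they are determined by the signs of $O(Q)$ polynomials in the $s$ registers. The degrees do not depend on $Q$. By Lemma 2.3, there are only $O(Q^s)$ possible vectors of outputs. Letting $Q\to\infty$ gives $l\le s$.

Thus $\phi$ is computed with a comparison sensor of memory $s$ for $\mathbf x_1$. Section 5.2 and Step 1 complete the proof. ∎

## 6. DISCUSSION

Lemma 5.3 and Theorem 4.2 also apply to a basic streaming problem. Suppose that a comparison algorithm reads $n$ distinct numbers in uniformly random order and must output a held number whose rank is between $n/4$ and $3n/4$. For any fixed $c>0$, failure probability $e^{-cn}$ requires and can be achieved with memory $\Theta(\log n/\log\log n)$.

The converse depends on each sequence being summarized separately. If one processor receives all sequences in parallel, it can cluster batches of constant length and take a majority vote. This is exponentially consistent with a constant number of registers. Sketches that manipulate the bits of samples from a finite universe, such as [11], are also outside the model.

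All results are asymptotic in $n$, and the fusion rule of Theorem 4.3 is not claimed to be efficient. The exact exponent at $s=a\log n/\log\log n$, as a function of the constant $a$, is not determined here.
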